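# The Complexity of Learning Read-Once Branching Programs via Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of polynomial-size read-once branching programs on $n$ variables, both free (FBDDs) and ordered with an order unknown to the learner (OBDDs). The cost of a proper learner is the larger of its number of queries and the size of its hypotheses. We classify this cost for all 63 combinations of Angluin's six query types. It is always polynomial, $2^{\tilde\Theta(\sqrt n)}$ or $2^{\Theta(n)}$, and membership and equivalence queries fall in the middle case. The lower bound for these two queries is unconditional. It holds for OBDDs of width 5, even if the hypotheses are arbitrary circuits in decomposable negation normal form. We also give two algorithms that learn from membership and equivalence queries in time $2^{\tilde O(\sqrt n)}$. The one for OBDDs is deterministic and proper, and hence optimal up to logarithmic factors in the exponent. The one for FBDDs is randomized and uses circuits as hypotheses. Finally, if there are pseudorandom functions in $\mathrm{NC}^1$, then OBDDs of width 11 cannot be learned from these two queries in polynomial time even with circuits as hypotheses.

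## 1 Introduction

Angluin [2] proposed six types of queries for exact learning: membership, equivalence, subset, superset, disjointness and exhaustiveness. Balcázar, Castro and Guijarro [5] showed that a single parameter, the abstract identification dimension, governs the number of queries for every combination of them. They used it to prove that DNF formulas, decision trees and branching programs are properly learnable with polynomially many subset and superset queries. They end by placing membership and equivalence queries between these strong queries and the weak protocols known to fail.

This raises the question of how far apart the protocols are. We answer it, for all combinations at once, in the case of read-once branching programs.

Let us recall what is known about these programs. Gavaldà and Guijarro [11] learn an OBDD in polynomial time from membership and equivalence queries when the order of the variables is given. The same holds for multiplicity automata [7]. Raghavan and Wilkins [21] learn the programs in which each variable labels at most one node. When the order is unknown, the known obstacles come from the hardness of optimizing it [11, 23, 8]. They rest on complexity assumptions and concern learners that are efficient and output a nearly smallest diagram. We know of no published superpolynomial lower bound on the number of membership and equivalence queries for polynomial-size OBDDs or FBDDs. Nor do we know of a published algorithm that learns either class exactly from these queries in time $2^{o(n)}$.

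Call a set of query types *two-sided* if it contains subset or exhaustiveness queries, and also superset or disjointness queries. Our main result, Theorem 9, gives the following costs for OBDDs of width between 5 and $\mathrm{poly}(n)$, and for FBDDs of size between $n^2$ and $\mathrm{poly}(n)$.

| Query types available | Cost of proper learning |
|---|---|
| a two-sided set | polynomial |
| equivalence and some other type, but not two-sided | $2^{\tilde\Theta(\sqrt n)}$ |
| any other nonempty set | $2^{\Theta(n)}$ |

The lower bound for membership and equivalence queries allows hypotheses in decomposable negation normal form (DNNF) [10]. It therefore also excludes proper polynomial-query learning of nondeterministic read-once programs, sentential decision diagrams, deterministic DNNFs and DNNFs in that model.

The proof starts from the idea of Kearns, Li, Pitt and Valiant [16] of making a computation read-once by copying its variables. Membership queries normally defeat this idea, since the learner can give different values to the copies. A formula can check the copies with further reads [4], but a read-once program has no further reads. Our program divides the copies among its reads by a *secret random partition*, and checks them only within each part. To exploit the missing checks, the learner has to guess the partition.

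The upper bounds come from new certificates in the sense of [14, 12]. For DNF formulas, bounds of the same form were obtained by different arguments in [15, 13]. In Section 5 we also bound the running time. We learn OBDDs properly and deterministically in time $2^{\tilde O(\sqrt n)}$. We learn FBDDs in expected time $2^{\tilde O(\sqrt n)}$, with circuits as hypotheses. Assuming pseudorandom functions in $\mathrm{NC}^1$, the secret partition also shows that circuit hypotheses cannot bring the time down to a polynomial.

## 2 Notation and the learning model

We write $B_n$ for the set of Boolean functions of $n$ variables and $\|X\|$ for the cardinality of $X$. The Hamming weight of a vector $e$ is $\mathrm{wt}(e)$, and $\log$ is to base 2. A *sample* is a set of labelled examples. For a partial assignment $\alpha$, the assignment $x^\alpha$ is $x$ overwritten by $\alpha$. The *restriction* $f|\alpha$ is the function $x\mapsto f(x^\alpha)$. The term $t(\alpha)$ is true on the assignments that satisfy $\alpha$. Throughout, $n$ is sufficiently large.

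### 2.1 Read-once programs

An *FBDD* is a branching program in which no path tests a variable twice. The class $\mathit{FBDD}_{n,m}$ consists of the functions in $B_n$ that have an FBDD with at most $m$ nodes.

An *OBDD of width $m$* has $n+1$ levels of at most $m$ nodes each. All nodes of level $i\le n$ test the $i$-th variable of some order and lead to level $i+1$. The last level consists of sinks. The class $\mathit{OBDD}_{n,m}$ consists of the functions that have such a diagram in *some* order. A function has width at most $m$ in a given order exactly when the assignments to each prefix of the order produce at most $m$ distinct restrictions. Both classes are closed under complement and restriction.

A *DNNF* is a circuit of binary $\wedge$ and $\vee$ gates over literals and constants, in which the two inputs of each $\wedge$ gate involve disjoint sets of variables. We count the literals and constants as gates. An FBDD with $s$ nodes can be written as a DNNF with at most $5s$ gates.

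We will use the following property twice.

**Lemma 1** *Let $g\in\mathit{FBDD}_{n',m}$ and $b\le n'$. There is a decision tree, each of whose paths tests exactly $b$ distinct variables, whose leaves $\alpha$ give at most $m$ distinct functions $g|\alpha$.*

**Proof** Follow the program for $b$ tests. If a sink is reached earlier, continue with unused variables. No variable of $\alpha$ is tested at or below the node reached, so $g|\alpha$ is the function computed at that node. □

### 2.2 Protocols and their cost

As in [5], every answer is a sample of the target $f$.

- A membership query on $x$ returns $(x,f(x))$.
- An equivalence query on $h$ returns all of $f$ if $h=f$, and otherwise one example on which they differ.
- A subset query on $h$ returns all positive examples of $h$ if $h\le f$, and otherwise one negative example of $f$ accepted by $h$. Superset queries are dual.
- An exhaustiveness query on $h$ is a subset query on $\neg h$. A disjointness query on $h$ is a superset query on $\neg h$.

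Each of the last four types can simulate a membership query with a hypothesis of width 2.

For a class $C$ and a protocol $P$, let $\mathrm{LC}(C,P)$ be the least number of queries that always suffices to leave a single consistent member of $C$. An *answering scheme* for a function $f\in B_n$, not necessarily in $C$, chooses a legal answer to every query. The dimension $\mathrm{AIdim}(C,P)$ is the least $d$ such that, for every $f$ and every scheme, some set of at most $d$ chosen answers is consistent with at most one member of $C$. By Theorem 3 of [5],

$$\mathrm{AIdim}(C,P)\le \mathrm{LC}(C,P)\le \mathrm{AIdim}(C,P)\,\lceil\log\|C\|\rceil. \tag{1}$$

Let $\Pi$ be a set of query types. We define $\mathrm{cost}(\mathit{OBDD}_{n,m},\Pi)$ as the least $q$ such that the class is learnable with $q$ queries of types in $\Pi$ whose hypotheses are OBDDs with at most $q$ nodes. Each hypothesis may use its own order. The cost of $\mathit{FBDD}_{n,m}$ is defined in the same way, with FBDDs as hypotheses. The learner knows $n$ and $m$, and its running time is ignored until Section 5.

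## 3 Lower bounds

All our adversaries come from the next lemma, a one-sided form of the approximate fingerprint argument [3].

**Lemma 2** *Let $f\in B_n$ and $N\subseteq f^{-1}(0)$. Suppose that $f$ has an answering scheme under $P$ in which each answer contains at most one negative example, and these examples lie in $N$. Suppose also that there is a random $g\in C$ such that*

1. *always $g\ge f$, and $g$ accepts some point of $N$;*
2. *$\Pr[g(x)=1]\le\varepsilon$ for every $x\in N$.*

*Then $\mathrm{AIdim}(C,P)\ge 1/\varepsilon-1$.*

**Proof** Any $q$ answers of the scheme are consistent with $g$ with probability at least $1-q\varepsilon$. Each single function has probability at most $\varepsilon$, because it accepts a point of $N$. So if $(q+1)\varepsilon<1$, at least two functions are consistent with the answers. □

### 3.1 Hiding repeated reads in the order

Let $\Gamma=\mathbb F_2^w$, with $w\ge1$. A *$c$-read program with $\omega$ states* reads the symbols of an input $\sigma\in\Gamma^k$ in a fixed sequence, in which each of the $k$ positions occurs exactly $c$ times. After each read it either rejects at once or moves to one of $\omega$ states. The transitions may depend on the step, and the final state determines the output.

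Let $E:\Gamma\to\mathbb F_2^\ell$ be a linear map such that $\mathrm{wt}(E(\sigma))\ge\ell/4$ for all $\sigma\neq0$. The *encoding* of a function $G:\Gamma^k\to\{0,1\}$ is the function $f$ on $k$ blocks of $\ell$ variables given by

$$f(E(\sigma_1),\dots,E(\sigma_k))=G(\sigma_1,\dots,\sigma_k),$$

with $f=0$ whenever some block is not a codeword of $E$.

**Lemma 3** *Let $G$ have a $c$-read program with $\omega$ states, where $c\ge2$, and let $f$ be its encoding. Suppose that $\varepsilon=2^{wc+1}e^{-\ell/(4c)}$ is at most $1$. Then there is a random OBDD $g$ of width $\omega2^w+1$ such that always $g\ge f$, and $\Pr[g(x)\ne f(x)]\le\varepsilon$ for every $x$. If all blocks of $x$ are codewords, then always $g(x)=f(x)$.*

**Proof** Colour the $\ell$ positions of a block independently and uniformly with $c$ colours. Call the colouring *good* if no nonzero codeword vanishes on a colour class. It fails to be good with probability at most

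$$c\,2^w(1-1/c)^{\ell/4}\le\varepsilon/2\le1/2.$$

Choose a uniformly random good colouring for each block.

The diagram $g$ simulates the program. In place of the $j$-th read of $\sigma_i$, it reads the variables of colour $j$ in block $i$. It remembers the state of the program and the bits seen so far in this class, as long as they agree with some codeword. Otherwise it enters a rejecting state that it never leaves. At the end of the class the codeword is unique, since the colouring is good, and the program receives the corresponding symbol. Each variable is read once, and each level has at most $\omega2^w+1$ nodes. If all blocks are codewords, the simulation is exact. In particular $g\ge f$.

Now fix an input with a block $y$ that is not a codeword, and let $\chi$ be the colouring of this block. If $g$ accepts, there are symbols $\tau_1,\dots,\tau_c$ such that

$$y_p=E(\tau_{\chi(p)})_p\quad\text{for all positions } p.$$

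These symbols are not all equal. Hence two of their codewords differ in at least $\ell/4$ positions, and at each such position the equation forbids a colour. There are at most $2^{wc}$ tuples of symbols. So the event has probability at most $2^{wc}(1-1/c)^{\ell/4}\le\varepsilon/2$ under a uniform colouring. Conditioning on a good colouring at most doubles this probability. □

### 3.2 Codes that small hypotheses cannot express

We use the standard existence result for expander codes [24]. There are constants $c\ge2$ and $0<\delta<1$ with the following property. For every large even $k$ there is a $(k/2)\times k$ matrix $M$ over $\mathbb F_2$, with $c$ ones in each column and $2c$ ones in each row, such that

$$\mathrm{wt}(Me)\ge\mathrm{wt}(e)\quad\text{whenever } \mathrm{wt}(e)\le\delta k. \tag{2}$$

To obtain $M$, take a $(c,2c)$-regular bipartite graph in which each set $S$ of at most $\delta k$ left vertices has at least $3c\|S\|/4$ neighbours. At least $c\|S\|/2$ of them have a unique neighbour in $S$. By (2), every nonzero vector in the kernel of $M$ has weight greater than $\delta k$.

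Good codes are known to be hard for read-once programs and DNNFs [20, 18], by an exchange argument at a common gate (see also [9]). We need a version that also applies to circuits accepting more than the code. A *model* of a circuit is an assignment that it accepts.

**Lemma 4** *Let $\mathcal K\subseteq\mathbb F_2^n$ be a linear code of dimension $r$, and let $1\le d\le n$ be an integer. Let $h$ be a DNNF with $s$ gates that accepts all of $\mathcal K$, where $(8ns)^{n/d}<2^r$. Then some nonzero $e\in\mathcal K$ is a sum of at most $n/d+1$ vectors of weight less than $2d$, each of which is the sum of a codeword and at most $n/d$ models of $h$.*

**Proof** Write $\mathrm{var}(v)$ for the set of variables below a gate $v$. By conjoining tautologies $x_i\vee\neg x_i$, we can make the two inputs of each $\vee$ gate involve the same variables, and the output involve all of them. This takes at most $7ns$ gates in total.

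For each $x\in\mathcal K$ fix a proof tree. It starts at the output and keeps both inputs of each $\wedge$ gate and one satisfied input of each $\vee$ gate. Every variable occurs at exactly one of its leaves.

Traverse the tree from the leaves upward. Mark a gate when at least $d$ of its variables lie below no previously marked gate, and call those variables its *piece*. The variables left over at the root form one more piece. At most $n/d$ gates are marked, and the pieces partition the variables into sets of size less than $2d$.

There are at most $(8ns)^{n/d}$ possible sets of marked gates, so two codewords $x\ne y$ have the same set. Put $e=x+y$, and let $e_V$ be $e$ with the coordinates outside $V$ set to zero. For a marked gate $v$, replace the subtree at $v$ in the tree of $x$ by the one in the tree of $y$. This shows that $x+e_{\mathrm{var}(v)}$ is a model.

The indicator vector of each piece $X$ of $x$ is a sum over $\mathbb F_2$ of indicators of sets $\mathrm{var}(v)$ with $v$ marked, and possibly of the all-ones vector. Hence $e_X$ is the sum of a codeword and at most $n/d$ models. Finally, $e$ is the sum of the vectors $e_X$. □

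The main result of this section is the following trade-off between queries and hypothesis size.

**Theorem 5** *There is a constant $\kappa>0$ such that the following holds for $m\ge5$ and $\log m\le b\le\kappa n$. Let $P$ allow membership queries, subset and exhaustiveness queries on arbitrary functions, and equivalence queries on DNNFs with at most $m^{\kappa n/b}/(8n)$ gates. Then*

$$\mathrm{AIdim}(\mathit{OBDD}_{n,m},P)\ge2^b.$$

**Proof** Let $w=\lfloor\frac12\log(m-1)\rfloor$, so that $\frac14\log m\le w\le b/2$. Let $\ell=\lceil12c^2b\rceil$. A random linear map $E:\Gamma\to\mathbb F_2^\ell$ sends some nonzero symbol to a word of weight below $\ell/4$ with probability at most $2^we^{-\ell/8}<1$. So a suitable $E$ exists.

Let $k$ be the largest even integer with $k\ell\le n$. If $\kappa$ is small, then $k$ is large enough for (2), and $k\ell\ge n/2$. Our functions ignore the remaining variables.

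Let $G(\sigma)=1$ exactly when $M\sigma=0$ over $\Gamma$. Checking the rows one after another, with a running sum, is a $c$-read program with $2^w$ states. Let $f$ be the encoding of $G$. Lemma 3 gives a random $g\ge f$ of width $4^w+1\le m$, with $\varepsilon\le2^{-b-1}$.

On the $k\ell$ relevant variables, $f$ is the indicator of a linear code $\mathcal K$. Its dimension lies between $wk/2$ and $wk$, and its distance exceeds $\delta k\ell/4$. The colour classes of $g$ can carry any $ck$ symbols subject to one equation per row. So $g$ accepts at least $2^{w(ck-k/2)}>2^{wk}$ words, and $g\neq f$.

Suppose that a DNNF with $s$ gates computes $f$, and fix its irrelevant variables. Take $d=\lfloor\delta k\ell/8\rfloor\ge\delta k\ell/16$. The conclusion of Lemma 4 cannot hold, since each summand would be a codeword of weight less than $2d$, and hence zero. Therefore

$$(8ns)^{16/\delta}\ge2^{wk/2}.$$

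As $wk=\Omega((n/b)\log m)$, this gives $8ns>m^{\kappa n/b}$ for small $\kappa$.

So under $f$ every equivalence query is answered with a single example. Every other query is answered with a single example or with positive examples only. Apply Lemma 2 with $N=f^{-1}(0)$. □

For example, polynomially many queries force hypotheses of size $2^{\Omega(n/\log n)}$ at width 5, and of size $2^{\Omega(n)}$ at width $n$. Equivalence queries alone are weaker still.

**Theorem 6** *There is a constant $\kappa'>0$ such that, if $P$ allows only equivalence queries on DNNFs with at most $2^{\kappa'n}$ gates, then $\mathrm{AIdim}(\mathit{OBDD}_{n,3},P)\ge2^{\kappa'n}$.*

**Proof** Ignoring one variable if necessary, assume that $n$ is even, and take $M$ with $k=n$. Let $f$ be the indicator of its kernel $\mathcal K$. Put

$$p=4/\delta,\qquad \eta=\frac{\delta}{p(p+1)},\qquad N=\{x\mid\mathrm{wt}(Mx)>\eta n\}.$$

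We claim that an allowed hypothesis that accepts all of $\mathcal K$ accepts a point of $N$. Suppose not, and let $d=\lfloor\delta n/2\rfloor$, so that $n/d\le p$. For small $\kappa'$, Lemma 4 applies. Each summand $u$ that it provides has $\mathrm{wt}(u)<\delta n$ and $\mathrm{wt}(Mu)\le p\eta n$. By (2), $\mathrm{wt}(u)\le p\eta n$. The nonzero codeword $e$ then has weight at most $\delta n$, which is impossible. This proves the claim, so every query has a counterexample in $\mathcal K\cup N$.

Call two rows of $M$ adjacent if they share a variable. Each row is adjacent to fewer than $2c^2$ others. Select each row independently with probability $1/2$, and keep the selected rows that have no selected neighbour. Let $g$ be the conjunction of the parity checks kept. They involve disjoint sets of variables, so $g$ has width 3. Moreover $g\ge f$, and by the claim $g$ accepts a point of $N$.

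A point $x\in N$ violates $\Omega(n)$ rows whose closed neighbourhoods are pairwise disjoint. These rows are kept independently, each with probability at least $2^{-2c^2}$. Hence $\Pr[g(x)=1]\le2^{-\Omega(n)}$, and Lemma 2 applies. □

## 4 Certificates and the classification

We now show that the trade-off in Theorem 5 is nearly tight. Both lemmas of this section try to build a diagram $b$ variables at a time, and find a small certificate if they fail.

**Lemma 7** *Let $h\in B_n$ and $1\le b\le n$. Either $h$ has an OBDD of width $m^{\lceil n/b\rceil}$, or some sample of $h$ with at most $n^bm(m+1)$ examples is consistent with no member of $\mathit{OBDD}_{n,m}$.*

*One of the two can be constructed in time polynomial in $n^b$ and $m^{\lceil n/b\rceil}$, given a subroutine that evaluates $h$ and one that compares two restrictions of $h$ on the same variables and returns a distinguishing assignment if they differ.*

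**Proof** We build the order in stages. After $j$ stages we have ordered a set $U$ of variables whose assignments produce at most $m^j$ distinct restrictions of $h$. We keep one assignment $\rho$ for each of them.

Consider all sequences of $\min(b,n-\|U\|)$ distinct variables outside $U$. Call a sequence *good* if, for every kept $\rho$ and every prefix $T$ of the sequence, the assignments to $T$ produce at most $m$ distinct restrictions of $h|\rho$. If some sequence is good, append it to the order. If this always succeeds, we obtain the required OBDD after $\lceil n/b\rceil$ stages.

Suppose that at some stage no sequence is good. For each sequence choose $\rho$, a prefix $T$, and assignments $u_0,\dots,u_m$ to $T$ with pairwise distinct restrictions $h|\rho u_i$. For each pair $i<i'$ choose an assignment $y$ to the remaining variables with $h(\rho,u_i,y)\ne h(\rho,u_{i'},y)$, and put both examples in the sample.

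Let $g$ be any OBDD of width $m$. Consider the sequence formed by the first variables outside $U$ in the order of $g$, and the objects chosen for it. Up to the last variable of $T$, the diagram reads only variables of $U\cup T$. So two of the assignments $\rho u_i$ and $\rho u_{i'}$ reach the same node at the next level. Then $g(\rho,u_i,y)=g(\rho,u_{i'},y)$ for all $y$, and $g$ is inconsistent with the sample. □

**Lemma 8** *Let $h\in B_n$, $m\ge2$ and $1\le b\le n$. Either $h$ has an FBDD with at most $2^{b+1}m^{\lceil n/b\rceil}$ nodes, or some sample of $h$ with at most $(2n)^{2b}$ examples is consistent with no member of $\mathit{FBDD}_{n,m}$.*

**Proof** Suppose that there is no such sample. Then no restriction of $h$ has one either. Let $S(n')$ be the largest FBDD size needed by a restriction with $n'$ free variables. For $n'\le b$ we have $S(n')\le2^{b+1}$.

Let $h'$ be a restriction with $n'>b$ free variables. There are at most $(2n)^b$ partial assignments to exactly $b$ of them. For each pair $\alpha,\beta$ with $h'|\alpha\ne h'|\beta$, choose $y$ with $h'(y^\alpha)\ne h'(y^\beta)$. Some FBDD $g$ with at most $m$ nodes agrees with $h'$ on all the points $y^\alpha,y^\beta$ so obtained. Thus $g|\alpha=g|\beta$ implies $h'|\alpha=h'|\beta$.

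The tree that Lemma 1 gives for $g$ therefore has at most $m$ distinct restrictions of $h'$ at its leaves. Attach one FBDD for each of them, chosen to test only variables on which its function depends. The result computes $h'$. It is read-once, because the function at a leaf depends on no variable tested on the way to that leaf. Hence $S(n')\le2^b+mS(n'-b)$, and the bound follows. □

We can now prove our main result.

**Theorem 9** *Let $C=\mathit{OBDD}_{n,m}$ with $5\le m\le2^n$, or $C=\mathit{FBDD}_{n,m}$ with $n^2\le m\le2^n$. Let $\Pi$ be a nonempty set of query types.*

1. *If $\Pi$ is two-sided, then $\mathrm{cost}(C,\Pi)=O(nm\log(nm))$.*
2. *If $\Pi$ is not two-sided but contains equivalence queries and some other type, then*
$$2^{\Omega(\sqrt{n\log m})}\le\mathrm{cost}(C,\Pi)\le2^{O(\sqrt{n\log m\log n})}.$$
3. *In all other cases, $\mathrm{cost}(C,\Pi)=2^{\Theta(n)}$.*

**Proof** For both classes, $\log\|C\|=O(nm\log(nm))$.

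For part 1 we adapt the projection argument in Theorem 11 of [5]. That argument joins two halves of a subcube into one hypothesis. Two OBDDs in different orders cannot be joined cheaply, so we keep them apart. Since hypotheses can be complemented, we may assume that subset and superset queries are available.

Let $f\in B_n$. If $f\in C$, the two queries on $f$ reveal it. Otherwise take a minimal subcube on which no member of $C$ agrees with $f$. It is not a single point, so it splits into halves $\alpha_0,\alpha_1$ on which $f$ agrees with some $g_0,g_1\in C$. The subset queries on $g_i\wedge t(\alpha_i)$ and the superset queries on $g_i\vee\neg t(\alpha_i)$ all succeed, and their hypotheses have $O(nm)$ nodes. The four answers label the whole subcube and so exclude all of $C$. The dimension is at most 4, and (1) applies.

For the upper bound of part 2, note that membership queries are available or can be simulated. Let $b=\lceil\sqrt{n\log m/\log n}\,\rceil$, and allow hypotheses of the size given by Lemma 7 or Lemma 8. Every $f$ is either revealed by one equivalence query, or has $2^{O(b\log n)}m^2$ membership answers that exclude all of $C$. Again (1) applies. The upper bound of part 3 holds because the truth table can be learned one entry at a time.

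It remains to prove the lower bounds. The class $\mathit{FBDD}_{n,m}$ contains $\mathit{OBDD}_{n,m'}$ for $m'=\lfloor m/(n+1)\rfloor$, and $\log m'=\Theta(\log m)$. So it suffices to consider OBDD targets and FBDD hypotheses. As $\Pi$ is not two-sided, we may assume, after complementing all functions, that it contains neither superset nor disjointness queries.

For part 2, decrease $m$ if necessary so that $\log m\le\kappa^2n$. This changes $\log m$ by at most a constant factor. Then apply Theorem 5 with $b=\sqrt{n\log m}$.

In part 3, either $\Pi$ consists of equivalence queries alone and Theorem 6 applies, or it has no equivalence queries. In the latter case apply Lemma 2 with $f=0$, $N=\{0,1\}^n$, and $g$ the indicator of a uniformly random point. This gives the bound $2^n-1$. □

## 5 Running time

The learner behind (1) takes majority votes over the whole class, so Theorem 9 gives no useful bound on time. In this section we use membership and equivalence queries and account for all computation.

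### 5.1 A proper algorithm for ordered diagrams

The algorithm first builds an algebraic hypothesis, by interpolation in the spirit of [7]. It then uses Lemma 7 to turn this hypothesis into an OBDD or to refute it, in the way certificates are used in [14, 12].

**Theorem 10** *For $2\le m\le2^n$, the class $\mathit{OBDD}_{n,m}$ is learnable from membership and equivalence queries in deterministic time $2^{O(\sqrt{n\log m}\,\log n)}$. All hypotheses are OBDDs of width at most $2^{2\sqrt{n\log m}}$.*

**Proof** Let $f$ be the target and $b=\lceil\sqrt{n\log m}\,\rceil$. For a set $T$ of $b$ variables, a *$T$-slice* is a function on $\{0,1\}^T$ obtained from $f$ by fixing all other variables. For every such $T$, the learner keeps the $\mathbb F_2$-span $V_T$ of the $T$-slices it has found, initially $\{0\}$. Call $T$ *alive* while $\dim V_T\le m^2$.

Suppose that $T$ is an interval of the target's order. Every $T$-slice is a sum of functions of the form "the assignment to $T$ leads from node $v$ to node $v'$", and there are at most $m^2$ of these. So intervals stay alive, and the variables can always be covered by $\lceil n/b\rceil$ alive sets. Each round has three steps.

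*Step 1: build a function $h$.* Greedily cover the variables by alive sets $T_1,\dots,T_p$, where $p\le\lceil n/b\rceil\ln n+1$. Let $D_j$ consist of the variables of $T_j$ that lie in no earlier set. We build a tree whose nodes at depth $j$ are assignments to $D_1\cup\dots\cup D_j$.

Let $\tau$ be a node at depth $j-1$. It fixes the variables of $T_j\setminus D_j$, and so turns $V_{T_j}$ into a space of functions on $\{0,1\}^{D_j}$ of dimension at most $m^2$. By Gaussian elimination we find a set $A_\tau$ of at most $m^2$ assignments to $D_j$, and coefficients $\lambda_\tau(u,a)$, such that

$$v(\tau,u)=\sum_{a\in A_\tau}\lambda_\tau(u,a)\,v(\tau,a)\quad\text{for all } v\in V_{T_j},\ u\in\{0,1\}^{D_j}. \tag{3}$$

The children of $\tau$ are the assignments $\tau a$ with $a\in A_\tau$. At a leaf put $h_\tau=f(\tau)$, using a membership query. At any other node put

$$h_\tau(u,y)=\sum_{a\in A_\tau}\lambda_\tau(u,a)\,h_{\tau a}(y),$$

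where $y$ is an assignment to $D_{j+1}\cup\dots\cup D_p$. Let $h$ be the function at the root. It is a sum of at most $R=m^{2p}$ products, each having one factor for every $D_j$, given by a table.

*Step 2: find a point where $h\ne f$, or stop.* Two restrictions of $h$ can be compared in time polynomial in $R$, $2^b$ and $n$, by the method of [22]. Their sum is a sum of at most $2R$ products of the same form. Associate with each assignment to $D_1\cup\dots\cup D_j$ its vector of partial products, and keep assignments whose vectors form a basis of the span of all these vectors. Appending an assignment to $D_{j+1}$ acts linearly on the vectors, so only the kept assignments need to be extended. The sum is nonzero exactly when it is nonzero at one of the assignments kept at the end.

We can therefore run the procedure of Lemma 7 on $h$. If it returns an OBDD, ask an equivalence query, and stop if the hypothesis is correct. If it returns a sample, ask membership queries on all its points; the target must disagree with one of them. Unless we have stopped, we now hold a point $x$ with $h(x)\ne f(x)$.

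*Step 3: find a new slice.* Descend from the root while keeping $h_\tau(u,y)\ne f(\tau,u,y)$, where $u$ and $y$ are the appropriate parts of $x$. At each node ask for $f(\tau,a,y)$ for all $a\in A_\tau$. If some child has $h_{\tau a}(y)\ne f(\tau,a,y)$, move to it. The leaves are correct, so the descent stops at a node $\tau$ of some depth $j-1<p$. There

$$f(\tau,u,y)\ne\sum_{a\in A_\tau}\lambda_\tau(u,a)\,f(\tau,a,y).$$

By (3), the $T_j$-slice through the point $(\tau,u,y)$ is not in $V_{T_j}$. Read it with $2^b$ membership queries and add it to $V_{T_j}$.

Every round but the last increases the dimension of an alive set, so there are at most $n^b(m^2+1)+1$ rounds. Each takes time polynomial in $n^b$ and $m^{\lceil n/b\rceil\log n}$. The hypotheses have width at most $m^{\lceil n/b\rceil}$. Both bounds of the theorem follow. □

### 5.2 An algorithm for free diagrams

An FBDD has no order whose intervals we could use, so we rely on Lemma 1 instead. The learner maintains weights on an exponentially large tree, but computes them only at the nodes that it samples. The doubling rule is the one used in Winnow [17] and in online set cover [1].

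**Theorem 11** *For $n\le m\le2^n$, the class $\mathit{FBDD}_{n,m}$ is exactly learnable by a randomized algorithm in expected time $2^{O(\sqrt{n\log m\log n})}$, from membership queries and equivalence queries on Boolean circuits.*

**Proof** Let $b=\lceil\sqrt{n\log m/\log n}\,\rceil$. By adding idle variables we may assume that $J=n/b$ is an integer. Put

$$A=(2n)^b,\qquad Y=1+m\log(2A),\qquad L=\lceil Y\ln(12J)\rceil.$$

*The tree and its weights.* A *node* $\rho$ is a sequence of at most $J$ partial assignments to disjoint sets of $b$ variables. It is a leaf if it fixes all variables. Otherwise its *options* are the assignments $\beta$ to $b$ of its free variables, and its children are the nodes $\rho\beta$. A node has at most $A$ options.

Two options $\alpha,\beta$ of $\rho$ are *similar* if $f|\rho\alpha$ and $f|\rho\beta$ agree on all counterexamples received so far. An option is *plausible* for a point $x$ if it is similar to an option that $x$ satisfies. Each option has a weight, initially $1/A$. Let $W_\rho(x)$ be the total weight of the options of $\rho$ that are plausible for $x$.

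When a counterexample $x$ arrives, every node with $W_\rho(x)<1$ doubles the weights of the options plausible for $x$. Then similarity is updated. The state of any one node can be computed on demand by replaying the counterexamples, with at most $A$ membership queries for each.

Fix a node $\rho$ that is not a leaf. Apply Lemma 1 to $f|\rho$, and choose one option for each of the at most $m$ resulting functions. For every $x$, one of the chosen options is always plausible. A weight is doubled only while it is below 1. Hence $\rho$ performs at most $m\log(2A)$ doubling steps. Each adds less than 1 to its total weight, which therefore never exceeds $Y$.

Call $x$ *informative* at $\rho$ if $W_\rho(x)<1$, or if $x$ separates two options that are currently similar. Over the whole run, at most $A+Y$ counterexamples are informative at $\rho$ when they arrive.

Let $\pi(\rho)$ be the product of the weights on the path to $\rho$. Let $\Phi(x)$ be the sum of $\pi(\rho)$ over the nodes where $x$ is informative. Weights only increase, and the values of $\pi$ at depth $j$ always sum to at most $Y^j$. So for every sequence of counterexamples $x_1,x_2,\dots$, with $\Phi$ evaluated on arrival,

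$$\sum_t\Phi(x_t)\le JY^J(A+Y). \tag{4}$$

*The hypothesis.* A *random predictor* is built as follows. At the root, draw a list of $L$ options independently, with probabilities proportional to their weights. Repeat this independently at each child drawn, and query $f$ at the leaves obtained. On input $x$, the predictor moves from each node to the first option in its list that is plausible for $x$. It outputs the value at the leaf it reaches, or 0 if some list has no plausible option. Plausibility is expressed by a DNF with at most $A$ terms, so the predictor is a circuit of size polynomial in $A$ and $L^J$.

Suppose that the predictor is at a node $\rho$ where $x$ is not informative. Then three things hold.

- The list has no plausible option with probability at most $(1-1/Y)^L\le1/(12J)$.
- The predictor moves to a given option with probability at most the weight of that option, because $W_\rho(x)\ge1$.
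- Every plausible $\beta$ satisfies $(f|\rho\beta)(x)=(f|\rho)(x)$. Indeed, $\beta$ is similar to an option that $x$ satisfies, and $x$ does not separate the two.

So the predictor can err only by meeting a list with no plausible option or a node where $x$ is informative. A given node $\rho$ is the first informative node met with probability at most $\pi(\rho)$. The probability of error on $x$ is thus at most $1/12+\Phi(x)$.

In each round the learner asks an equivalence query on the majority of $O(n)$ fresh predictors. By the Chernoff bound and a union bound, with probability at least $1/2$ this majority is correct on all $x$ with $\Phi(x)<1/4$. In that case the learner either finishes or receives a counterexample with $\Phi(x)\ge1/4$, however the teacher chooses it.

By (4), there are at most $4JY^J(A+Y)$ such counterexamples. So the number of rounds is $O(JY^J(A+Y))$ in expectation, with an exponentially decreasing tail. Round $t$ takes time polynomial in $t$, $A$ and $L^J$. The expected time is therefore $2^{O(b\log n+J\log m)}$, as claimed. □

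### 5.3 Hardness for arbitrary hypotheses

With circuits as hypotheses, polynomially many queries suffice if time is ignored, so a lower bound now needs an assumption. We assume a family of functions $\{0,1\}^k\to\{0,1\}$, with formulas of polynomial size, that no randomized polynomial-time oracle algorithm can distinguish from a random function. Such pseudorandom functions in $\mathrm{NC}^1$ exist, for example, under the decisional Diffie–Hellman assumption [19].

**Theorem 12** *If there are pseudorandom functions in $\mathrm{NC}^1$, then no randomized polynomial-time algorithm PAC learns $\mathit{OBDD}_{n,11}$ under arbitrary distributions, even with membership queries and circuit hypotheses. Hence none learns it exactly from membership queries and equivalence queries on circuits.*

**Proof** By Barrington's theorem [6], each member $G$ of the family has a $c$-read program with 5 states, where $w=1$ and $c$ is a fixed polynomial in $k$. Let $E$ repeat a bit $\ell=8c(c+k+1)$ times, and let $f$ be the encoding of $G$. Lemma 3 gives a random OBDD $g$ of width 11 on $n=k\ell$ variables, with $\varepsilon\le2^{-k}$.

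Suppose that there is a learner. Given an oracle for $G$, run it up to its time bound, with error and failure probability $1/10$. Supply encodings of uniformly random inputs as examples, and answer membership queries according to $f$. Then test its hypothesis on the encoding of one fresh random input.

This simulation is independent of the colourings that define $g$. So, except with probability $\mathrm{poly}(k)2^{-k}$, it coincides with a run on the target $g$. The test therefore succeeds with probability at least $4/5-o(1)$. If the oracle is a random function, it succeeds with probability at most $1/2+o(1)$. This contradicts pseudorandomness. The last claim follows by replacing equivalence queries with random sampling [2]. □

Two questions remain open. The exponents in part 2 of Theorem 9 differ by a factor $O(\sqrt{\log n})$. And for polynomial-size FBDDs we have shown that $2^{\tilde O(\sqrt n)}$ bounds both the cost of proper learning and the time of improper learning, but not that a single algorithm achieves both.
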